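\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nbar}{\overline{n}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A semidefinite lower bound for the extreme concordances of the reflected marginals of a copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
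\maketitle

\begin{abstract}
Taylor showed that the measures of concordance of the $2^{n-1}-1$ even-dimensional marginals of $(X_1,\cdots,X_n)$ determine those of the roughly $3^n$ vectors $(\pm X_{i_1},\cdots,\pm X_{i_p})$. He asked whether the largest and smallest of these can be computed efficiently. We answer this for linear and semidefinite programs, assuming that the measure is affine on mixtures of reflections of the comonotone copula and is not an average of bivariate coefficients. The usual multivariate versions of Spearman's rho, Kendall's tau, Gini's coefficient and Blomqvist's beta all qualify. We prove: (1) A program that gives either extreme exactly has size at least $3^n e^{-O(\log^3 n)}$, so that exhaustive search is nearly optimal. (2) Size $3^{n-o(n)}$ is needed even to come within a factor $e^{o(n)}$. (3) This range is best possible, since every exponential factor permits an exponential saving. The bounds use no complexity hypothesis. They do not apply to arbitrary algorithms.
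\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Scarsini's axioms for bivariate concordance \cite{Scarsini} were carried to higher dimensions by Dolati and \'Ubeda-Flores \cite{DU} and by Taylor \cite{T07}. We use Taylor's version, which ties the different dimensions together. Two consequences of it were found in \cite{T08} (see also \cite{T16}). A reflection-reduction formula eliminates changes of sign, and the \'Ubeda identities eliminate odd dimensions. Thus the values of a measure of concordance $\kappa$ on the $2^{n-1}-1$ even-dimensional marginals of $(X_1,\cdots,X_n)$ determine all $3^n-2n-1$ numbers
\begin{equation}\label{list}
  \kappa_p(\pm X_{i_1},\cdots,\pm X_{i_p}),\qquad 2\le p\le n,\quad i_1<\cdots<i_p .
\end{equation}
Adapting a term from \cite{MNS}, we call the shorter list the \emph{signature}. The fourth question at the end of \cite{T08} asks for an efficient way to obtain the maximum and minimum of \eqref{list} from such data. The maximum is the best concordance that can be reached by selecting variables and orienting them.

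Can one do much better than to run through the whole list? Sometimes one can. Theorem 3 of \cite{T08} extends any bivariate measure by the rule
\begin{equation}\label{pairwise}
  \kappa_n(X_1,\cdots,X_n)=\binom n2^{-1}\sum_{i<j}\kappa_2(X_i,X_j).
\end{equation}
We call such measures \emph{pairwise averages}. For them both extremes of \eqref{list} occur at $p=2$. For other measures the list still has about $3^n$ entries and fewer than $2^{n-1}$ degrees of freedom, and one might hope to exploit its many linear relations by dynamic programming or by a convex program.

We show that this hope fails for a large class of measures. Call $\kappa$ \emph{$M$-affine} if each $\kappa_n$ is affine on the convex hull of the reflections of the copula $M=\min$. This class contains Kendall's tau and every measure of degree one, in particular Spearman's rho, Gini's coefficient and Blomqvist's beta. For an $M$-affine measure that is not a pairwise average, we prove the following.
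\begin{itemize}
  \item A linear or semidefinite program, in which the signature enters linearly and whose value is the maximum of \eqref{list}, has size at least $3^ne^{-O(\log^3n)}$. The same holds for the negative of the minimum. Size $3^n$ is sufficient.

  \item For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for large $n$, size $(3-\varepsilon)^n$ is needed even to come within a factor $e^{\delta n}$. Conversely, every factor $e^{\delta n}$ permits some reduction of the base $3$.

  \item If only marginals of dimension $p$ are admitted, an exact program has size at least $\binom np2^pe^{-O(\log^3n)}$. This is again the number of candidates, up to a quasi-polynomial factor.
\end{itemize}
In terms of the length $N$ of the signature, the optimal size for the full problem is therefore $N^{\log_23+o(1)}$. The programs are allowed arbitrary real coefficients and any number of auxiliary variables and linear equations. In particular, the identities of \cite{T08} may be used free of charge.

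The closest work on copulas is that of McNeil, Ne\v{s}lehov\'a and Smith \cite{MNS}. They showed that the signatures for Kendall's tau form a simplex, all of which is attained by mixtures of reflections of $M$. Minimizing a measure of concordance over copulas, as in \cite{AF}, is a different problem. We know of no earlier lower bound for Taylor's question. Counting dimensions gives only about $2^n$ for linear programs and $2^{n/2}$ for semidefinite ones.

Our method comes from the theory of extended formulations. The passage from programs to matrix factorizations is due to Yannakakis \cite{Yan} and, in the semidefinite case, to \cite{FMPTW,GPT}. From Lee, Raghavendra and Steurer \cite{LRS} we take the idea of testing a factorization against a signed density which is nonnegative on squares of low degree. Our signed density is a truncated likelihood ratio, as in \cite{BHKKMP}. The bounds of \cite{LRS} lose a constant factor in the exponent, and here that constant is the whole question. The new tool is Proposition \ref{key}, a bound for nearly orthogonal vectors which avoids this loss. For linear programs, polytopes of low dimension whose extension complexity is close to the trivial upper bound were constructed in \cite{KSZ}.

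Section 2 proves the bound on factorizations and does not involve copulas. Section 3 supplies the facts we need about signatures. Section 4 combines the two and closes with some questions.

\section{Semidefinite formulas and nearly orthogonal vectors}

\subsection{Semidefinite formulas}

We write $X\succeq0$ when $X$ is a symmetric positive semidefinite matrix. By $\|X\|_r$ we mean the Schatten $r$-norm, so $\|X\|_2$ is the Frobenius norm. Logarithms are natural.

A \emph{semidefinite formula of size} $R\ge1$ is a representation of a function $f:\R^N\to[-\infty,\infty]$ in the form
\begin{equation}\label{formula}
  f(c)=\inf\{z:\ (c,y,z)\in\cL\text{ and }\cA(c,y,z)\succeq0\text{ for some }y\}.
\end{equation}
Here $y$ is a real vector of any finite length, $\cL$ is an affine subspace, and $\cA$ is an affine map into the symmetric $R\times R$ matrices. A linear program with $R$ inequalities is the case in which $\cA$ is diagonal.

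We use duality in the following standard form; compare \cite{GPT}.

\begin{lemma}\label{duality}
Let $\cF=\{u\in\cL:\cA(u)\succeq0\}$ be nonempty. An affine function $\phi$ is nonnegative on $\cF$ if and only if there are $U\succeq0$ and $u_0\ge0$ such that $\phi(u)=\tr(U\cA(u))+u_0$ on the affine hull of $\cF$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity, take $u^*$ in the relative interior of $\cF$. If $\cA(u^*)x=0$, then the affine function $x^T\cA(u)x$ is nonnegative on $\cF$ and vanishes at $u^*$, so it vanishes on $\cF$. Hence $\cA(u)x=0$ on $\cF$ and on its affine hull. On that hull we may therefore compress $\cA$ to the range of $\cA(u^*)$. If this range is zero, then $\cF$ is an affine space and $\phi$ is constant on it. Otherwise the problem of minimizing $\phi$ over $\cF$ is now strictly feasible and bounded below. By the strong duality theorem its dual attains the same value, and a dual solution gives the identity with $u_0=\inf_{\cF}\phi$.
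\end{proof}

\begin{example}\label{circuits}
Suppose a computation starts from linear forms in $c$ and combines them by sums, nonnegative multiples, and $r$ maxima of two quantities, reusing intermediate results at will. Introduce a variable for each result. Describe the linear steps by equations and each step $z=\max(z',z'')$ by $z\ge z'$ and $z\ge z''$. All the steps are monotone, so this is a formula of size $2r$ for the output.
\end{example}

\begin{example}
The data may also enter through the objective, as in the usual relaxations of combinatorial problems. Let $f(c)=\sup_{u\in\cF}\ip{c}{Pu}$, where $P$ is affine and $\cF$ is as in Lemma \ref{duality} with matrices of size $R$. By that lemma, $z\ge f(c)$ is equivalent to the solvability of a system of linear equations in $(c,z,U,u_0)$ with $U\succeq0$ and $u_0\ge0$. Thus $f$ has a formula of size $R+1$.
\end{example}

\subsection{A test function}

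Let $Z$ be a standard normal random variable. We need a bounded weight which, on polynomials of low degree, imitates a probability distribution centered far from the origin.

\begin{lemma}\label{test}
Let $D\ge2$ be an integer, let $t\ge18$, and set $\Lambda=(2t)^{2D}$. There is a smooth $\psi:\R\to\R$ such that
\begin{enumerate}[\upshape (1)]
  \item $\E[\psi(Z)P(Z)]=\E P(2t+Z/\sqrt2)$ for every polynomial $P$ of degree at most $2D-2$;
  \item $|\psi^{(d)}|\le d!\,\Lambda$ for every $d\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $z+Z/\sqrt2$ with respect to the law of $Z$ is
\[
  \sqrt2\,\exp(2xz-z^2-x^2/2)=\sum_{j\ge0}\psi_j(x)z^j .
\]
For complex $z$ and $x=u+iv$ with $|z|=1$ and $|v|\le1$, the real part of the exponent is at most $2|u|+3-u^2/2+1/2\le11/2$. Cauchy's estimate gives $|\psi_j|\le\sqrt2\,e^{11/2}<350$ on the strip $|v|\le1$.

Set $\psi=\sum_{j=0}^{2D-2}(2t)^j\psi_j$. The number $\E[\psi_j(Z)P(Z)]$ is the coefficient of $z^j$ in $\E P(z+Z/\sqrt2)$, which is a polynomial of degree at most $2D-2$. This proves (1). On the strip we have $|\psi|\le700(2t)^{2D-2}\le\Lambda$, and a second use of Cauchy's estimate proves (2).
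\end{proof}

\subsection{Derivatives of a matrix power}

For the rest of this section, $g$ is a standard normal vector in $\R^N$. For a smooth matrix-valued function $B$ on $\R^N$ we set
\[
  \|\nabla^DB\|^2=\sum_{\alpha\in\{1,\cdots,N\}^D}\|\partial_{\alpha_1}\cdots\partial_{\alpha_D}B\|_2^2 .
\]
The point of the next estimate is that its constant depends neither on $N$ nor on the size of the matrices.

\begin{lemma}\label{power}
Let $e_i$ be finitely many unit vectors in $\R^N$, and let $W_i\succeq0$ satisfy $\sum_iW_i\preceq\Id$. Let $\phi:\R\to\R$ be smooth with $|\phi^{(d)}|\le d!$ for all $d\ge0$. Set
\[
  Y(x)=\Id-\sum_i\phi(\ip{x}{e_i})W_i\quad\text{and}\quad\fM_j=\E\tr Y(g)^j .
\]
Then $Y\succeq0$, and for integers $k>D\ge1$ we have
\[
  \E\|\nabla^D(Y^k)(g)\|^2\le(2k)^{2D}\max_{1\le h\le D}\fM_{2k-2h}.
\]
\end{lemma}

\begin{proof}
Since $|\phi|\le1$, we have $Y\succeq0$. For real numbers $z_i$ and vectors $u,v$, the Cauchy--Schwarz inequality gives
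\[
  \Big|\sum_iz_i\,u^TW_iv\Big|^2\le\|u\|^2\sum_iz_i^2\,v^TW_iv .
\]
Hence $(\sum_iz_iW_i)^2\preceq\sum_iz_i^2W_i$. Fix $x$ and $d\ge1$. For $\alpha\in\{1,\cdots,N\}^d$, let $T_\alpha$ be the symmetric matrix $\partial_{\alpha_1}\cdots\partial_{\alpha_d}Y(x)$. Because $e_i^{\otimes d}$ is a unit vector, it follows that
\[
  \sum_\alpha T_\alpha^2\preceq\sum_i\phi^{(d)}(\ip{x}{e_i})^2\,W_i\preceq(d!)^2\,\Id .
\]

Put $\Theta_d(X)=\sum_\alpha T_\alpha XT_\alpha$. Suppose $X\succeq0$, and let $(v_b)$ and $(u_a)$ be orthonormal eigenbases of $X$ and $\Theta_d(X)$. The eigenvalues of $\Theta_d(X)$ are obtained from those of $X$ by applying the matrix with entries $\sum_\alpha(u_a^TT_\alpha v_b)^2$. Its row and column sums are at most $(d!)^2$, so
\begin{equation}\label{schatten}
  \|\Theta_d(X)\|_r\le(d!)^2\|X\|_r\qquad(X\succeq0,\ 1\le r\le\infty).
\end{equation}

By the product rule, $\nabla^D(Y^k)$ is a sum with one term for each assignment of the $D$ derivatives to the $k$ factors. Consider an assignment in which $h$ factors are differentiated, $d_1,\cdots,d_h$ times respectively. Its term has entries
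\[
  Y^{j_0}T_{\alpha^1}Y^{j_1}\cdots T_{\alpha^h}Y^{j_h},\qquad j_0+\cdots+j_h=k-h,
\]
where the multi-indices $\alpha^1,\cdots,\alpha^h$ vary independently. The sum of their squared Frobenius norms is
\[
  \tr\Big[Y^{j_h}\,\Theta_{d_h}\big(\cdots Y^{j_1}\Theta_{d_1}(Y^{2j_0})Y^{j_1}\cdots\big)\,Y^{j_h}\Big].
\]
Apply H\"older's inequality and \eqref{schatten} alternately, measuring each factor $Y^j$ in the Schatten norm of exponent $2(k-h)/j$. This bounds the trace by $(d_1!\cdots d_h!)^2\tr Y^{2k-2h}$.

The sum of $d_1!\cdots d_h!$ over all assignments counts the ways to arrange $D$ objects in $k$ ordered lists. It equals $k(k+1)\cdots(k+D-1)\le(2k)^D$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{A lower bound for factorizations}

\begin{proposition}\label{key}
Let $e_1,\cdots,e_m$ be unit vectors in $\R^N$, let $D\ge2$ be an integer, and set
\[
  \Gamma=\max_i\sum_{j=1}^m|\ip{e_i}{e_j}|^D .
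\]
Let $t\ge\max(18,\log(2m))$, and let $\cG$ be a Borel set with $\PP(g\notin\cG)\le(2t)^{-4D-2}$. Suppose that there are positive semidefinite $R\times R$ matrices $U_i$ and $V(x)$ such that
\[
  |\ip{x}{e_i}|\le t\quad\text{and}\quad t-\ip{x}{e_i}=\tr(U_iV(x))
\]
for all $i$ and all $x\in\cG$. Then
\[
  R\ge\frac m\Gamma\,(2t)^{-(2D+2)^2}.
\]
\end{proposition}

\begin{proof}
We may assume $R\le m$. The matrix $\overline U=m^{-1}\sum_iU_i$ is nonzero because $\cG$ does not lie in a hyperplane. Restrict all the matrices to its range, and replace $U_i$ and $V(x)$ by $\overline U^{-1/2}U_i\overline U^{-1/2}$ and $\overline U^{1/2}V(x)\overline U^{1/2}$. This does not increase $R$. Writing $W_i=U_i/m$, we now have $\sum_iW_i=\Id$ and
\[
  \tr V(x)=\frac1m\sum_i(t-\ip{x}{e_i})\le2t\qquad(x\in\cG).
\]
The set $\cI=\{i:\tr W_i\le2R/m\}$ has at least $m/2$ elements. Take $\psi$ and $\Lambda$ from Lemma \ref{test}, write $g_i=\ip{g}{e_i}$, and set
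\[
  H=\sum_{i\in\cI}\psi(g_i)W_i,\qquad Y=\Id-H/\Lambda,\qquad\fM_j=\E\tr Y^j .
\]
This is the situation of Lemma \ref{power} with $\phi=\psi/\Lambda$. We show that the factorization forces $H$ to have negative eigenvalues, and then that this can happen only if $R$ is large.

\bigskip

\textbf{Step 1.} Let $\nu=\max(0,-\lambda_{\min}(H))$. We claim that $\E\nu\ge1/8$.

Put $\Xi=m^{-1}\sum_{i\in\cI}\psi(g_i)(t-g_i)$. By Lemma \ref{test}, each summand has mean $-t$ and $L^2$-norm at most $2\Lambda t$. Thus $\E\Xi\le-t/2$, while
\[
  \E\big[|\Xi|\,\mathbf 1_{g\notin\cG}\big]\le2\Lambda t\,(2t)^{-2D-1}=1\le t/4 .
\]
When $g\in\cG$ we have $\Xi=\tr(HV(g))\ge-2t\nu$. Hence $-2t\,\E\nu\le-t/4$, as claimed. (No measurability of $V$ is needed.)

\bigskip

\textbf{Step 2.} Let $k=\lceil10\Lambda t\rceil$ and $B=Y^k$. We claim that
\begin{equation}\label{negative}
  \E\tr(HB^2)<-\fM_{2k}/16 .
\end{equation}

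The $\fM_j$ are the moments of a positive measure on $[0,2]$, so the ratios $\fM_{j+1}/\fM_j$ are nondecreasing. Since $\E\psi(Z)=1$, we have
\begin{equation}\label{ratio}
  \fM_{j+1}/\fM_j\ge\fM_1/\fM_0\ge1-1/\Lambda\ge1/2 .
\end{equation}
If \eqref{negative} fails, then $\fM_{2k+1}/\fM_{2k}\le1+1/(16\Lambda)$, and the earlier ratios obey the same bound. Also $\fM_0=R\le m$. By Step 1 and Jensen's inequality,
\[
  \Big(1+\frac1{8\Lambda}\Big)^{2k}\le\E\Big(1+\frac\nu\Lambda\Big)^{2k}
  \le1+\fM_{2k}\le2m\Big(1+\frac1{16\Lambda}\Big)^{2k}.
\]
Because $\log\frac{16\Lambda+2}{16\Lambda+1}\ge\frac1{18\Lambda}$, this gives $k\le9\Lambda\log(2m)\le9\Lambda t$, a contradiction.

\bigskip

\textbf{Step 3.} Fix $i\in\cI$. The variable $g_i$ is independent of $g-g_ie_i$. Holding the latter fixed, expand $B$ in Hermite polynomials of $g_i$. Write $B=B_i'+B_i''$, where $B_i'$ consists of the terms of degree less than $D$. Then $\|W_i^{1/2}B_i'\|_2^2$ is a nonnegative polynomial in $g_i$ of degree at most $2D-2$, so Lemma \ref{test} gives
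\[
  \E\big[\psi(g_i)\|W_i^{1/2}B_i'\|_2^2\big]\ge0 .
\]
Set $\Delta=\sum_{i\in\cI}\E\|W_i^{1/2}B_i''\|_2^2$, and note that $\sum_{i\in\cI}\E\|W_i^{1/2}B\|_2^2\le\fM_{2k}$. Substitute $B_i'=B-B_i''$ in the last display, sum over $i$, and use $|\psi|\le\Lambda$ and the Cauchy--Schwarz inequality. The result is
\[
  \E\tr(HB^2)=\sum_{i\in\cI}\E\big[\psi(g_i)\|W_i^{1/2}B\|_2^2\big]
  \ge-\Lambda\big(2\sqrt{\fM_{2k}\Delta}+\Delta\big).
\]
Comparison with \eqref{negative} yields
\begin{equation}\label{deltalow}
  \Delta\ge(48\Lambda)^{-2}\,\fM_{2k}.
\end{equation}

\bigskip

\textbf{Step 4.} We bound $\Delta$ from above. Suppose $u$ is a smooth bounded function with bounded derivatives, and let $u_j$ be its coefficients in the orthonormal Hermite basis. Then
\[
  \E\,u^{(D)}(Z)^2=\sum_{j\ge D}\frac{j!}{(j-D)!}\,u_j^2\ge\sum_{j\ge D}u_j^2 .
\]
Hence $\E\|B_i''\|_2^2\le\E\|\partial_{e_i}^DB\|_2^2$. The Gram matrix of the tensors $e_i^{\otimes D}$ has operator norm at most $\Gamma$, so $\sum_i\|\partial_{e_i}^DB\|_2^2\le\Gamma\|\nabla^DB\|^2$. Finally, $W_i\preceq(2R/m)\Id$ for $i\in\cI$. By Lemma \ref{power} and \eqref{ratio},
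\[
  \Delta\le\frac{2R\,\Gamma}m\,\E\|\nabla^DB\|^2\le\frac{2R\,\Gamma}m\,(4k)^{2D}\,\fM_{2k}.
\]
Combine this with \eqref{deltalow}. Since $4k\le44\Lambda t\le(2t)^{2D+2}$ and $2(48\Lambda)^2\le(2t)^{4D+4}$, the stated bound follows.
\end{proof}

\section{Measures of concordance and their signatures}

\subsection{The axioms}

Let $\nbar=\{1,\cdots,n\}$, and let $C$ be the copula of a vector $(X_1,\cdots,X_n)$ of continuous random variables. As in \cite{T08}, $\sigma_S^*(C)$ denotes the copula obtained by changing the signs of the $X_i$ with $i\in S$, and $C_T$ the marginal obtained by deleting the $X_i$ with $i\in T$. The independence copula is $\Pi$. We write $A\prec B$ if $A\le B$ and $\sigma_{\nbar}^*(A)\le\sigma_{\nbar}^*(B)$.

A \emph{measure of concordance} \cite{T07} consists of real functions $\kappa_n$ on the $n$-copulas and constants $r_n$, for $n\ge2$, with these properties:
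\begin{enumerate}[\bfseries {A}1.]
  \item (Normalization) $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
  \item (Monotonicity) $\kappa_n$ is nondecreasing with respect to $\prec$.
  \item (Continuity) $\kappa_n$ is continuous under uniform convergence.
  \item (Permutation Invariance) Permuting the variables leaves $\kappa_n$ unchanged.
  \item (Duality) $\kappa_n(\sigma_{\nbar}^*(C))=\kappa_n(C)$.
  \item (Reflection Symmetry) $\sum_{S\subseteq\nbar}\kappa_n(\sigma_S^*(C))=0$.
  \item (Transition) $r_n\kappa_n(E_{\{1\}})=\kappa_{n+1}(E)+\kappa_{n+1}(\sigma_{\{1\}}^*(E))$ for each $(n+1)$-copula $E$.
\end{enumerate}
Every copula satisfies $C\prec M$, so $\kappa_n\le1$.

\subsection{The $\kappa(C;q)$ notation}

For $q\in\{-1,0,1\}^n$, let $|q|$ be the number of nonzero coordinates, and let $q^A=\prod_{i\in A}q_i$. If $|q|\ge2$, we set
\[
  \kappa(C;q)=\kappa_{|q|}(q_iX_i:\ q_i\ne0).
\]
These are the numbers \eqref{list}, written $\kappa_p(\sigma_S^*(C_T))$ in \cite{T08}. Let $\cE_n$ be the family of nonempty subsets of $\nbar$ of even size. It has $N=2^{n-1}-1$ members.

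Suppose that all the $r_p$ are positive. Define $a_2=1$ and $a_{p+1}=2a_p/r_p$. Put $F_C(q)=a_{|q|}\,\kappa(C;q)$ if $|q|\ge2$, and $F_C(q)=0$ otherwise. The next proposition restates the reflection-reduction formula and the \'Ubeda identities of \cite{T08} in this notation.

\begin{proposition}\label{poly}
If all the $r_p$ are positive, then there is a unique vector $c(C)\in\R^{\cE_n}$ such that
\begin{equation}\label{expansion}
  F_C(q)=\sum_{A\in\cE_n}c_A(C)\,q^A\qquad\text{for all }q\in\{-1,0,1\}^n .
\end{equation}
The coefficient $c_A(C)$ depends only on the copula of $(X_i:i\in A)$ and is symmetric in these variables. The vector $c(C)$ is the image of the signature under an invertible linear map that does not depend on $C$.
\end{proposition}

\begin{proof}
Suppose $q^-,q^0,q^+$ agree except in one coordinate, where they equal $-1,0,1$. Then $F_C(q^0)=\frac12(F_C(q^-)+F_C(q^+))$. For $|q^0|\ge2$ this follows from A4 and A7, for $|q^0|=1$ it follows from A5 and A6, and for $q^0=0$ all three terms vanish. So $F_C$ agrees with the multiaffine polynomial that interpolates it on $\{-1,1\}^n$. This polynomial is even by A5 and vanishes at $0$, which gives \eqref{expansion}. The coefficient $c_A$ is the average of $q^AF_C(q)$ over the $q$ with support $A$, and the second assertion follows. The third holds because the equations $a_{|A|}\kappa_{|A|}(C_{\nbar-A})=\sum_{B\subseteq A,\,B\in\cE_n}c_B$, for $A\in\cE_n$, form a triangular system.
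\end{proof}

We also write $c(X_i:i\in A)$ for $c_A(C)$. For even $k$ we let $\mu_k=c(X,\cdots,X)$, with $k$ equal arguments. Then $\mu_2=1$, and A1 gives
\begin{equation}\label{ap}
  a_p=\sum_{k\ge2,\ k\text{ even}}\binom pk\mu_k .
\end{equation}

We call $\kappa$ \emph{full} if all the $r_p$ are positive and, for each $n$, the set of vectors $c(C)$ contains a neighborhood of $0$ in $\R^{\cE_n}$. For a full measure, no list of fewer than $N$ of the numbers \eqref{list} determines the rest. The signature is then a minimal set of data of the kind Taylor's question presupposes.

\subsection{Mixtures of reflections of $M$}

Let $w$ be a probability distribution on $\{-1,1\}^n$ with $w(-s)=w(s)$. Let $s$ have law $w$, and let $\xi$ be independent of $s$ and uniform on $[0,1]$. The copula of $\xi s$ is
\[
  C_w=\sum_sw(s)M^s,
\]
where $M^s=M^{-s}$ is the copula of $(s_1X,\cdots,s_nX)$. Thus $\kappa$ is $M$-affine exactly when $\kappa_n(C_w)=\sum_sw(s)\kappa_n(M^s)$ for all $n$ and $w$.

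For $B\subseteq\nbar$, let $w[B]$ be the probability that $s_i=-1$ for all $i\in B$. Given $\xi$, the event $\{\xi s\le x\}$ is either empty or an event of this form. Moreover, $\xi s$ and $-\xi s$ have the same law. Consequently
\begin{equation}\label{order}
  w[B]\le w'[B]\text{ for all }B\quad\text{implies}\quad C_w\prec C_{w'} .
\end{equation}

\begin{example}\label{classical}
A measure has \emph{degree one} if each $\kappa_n$ is affine on the set of all $n$-copulas, and such a measure is $M$-affine. The versions of Spearman's rho, Gini's coefficient and Blomqvist's beta listed in \cite[Section 3.2]{T16} have degree one.

Nelsen's version of Kendall's tau \cite{Nelsen} is an affine function of $\int C\,dC$. If $\xi's'$ is an independent copy of $\xi s$, then the sign vector of $\xi s-\xi's'$ is $s$ when $\xi>\xi'$ and $-s'$ when $\xi<\xi'$. So $\int C_w\,dC_w=w(1,\cdots,1)$, and Kendall's tau is $M$-affine, as is known from \cite{MNS}.

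None of these four is a pairwise average. Indeed, by \cite{T16}, $r_3$ is $10/11$ for Spearman's rho, $6/7$ for the other three, and $1$ for a pairwise average.
\end{example}

\begin{lemma}\label{degenerate}
If all the $r_p$ are positive and $\mu_k=0$ for all even $k\ge4$, then $\kappa$ is a pairwise average.
\end{lemma}

\begin{proof}
By \eqref{ap} we have $a_p=\binom p2$, so $F_C(q)\le\binom{|q|}2$ for all $C$ and $q$. It suffices to show that $c(X_1,\cdots,X_k)=0$ for every even $k\ge4$.

Let $C$ be the copula of the vector consisting of $h$ repetitions of each $X_i$, and let $n=kh$. The function $1-\kappa(C;q)$ is a probability density with respect to the uniform law on $\{-1,1\}^n$. Let $S_i$ be the sum of the $h$ signs attached to $X_i$. Under this density, $S_1\cdots S_k$ has mean $-h^kc(X_1,\cdots,X_k)/\binom n2$. The $i$th group of signs has marginal density $1-(S_i^2-h)/(n(n-1))\le2$, so $S_i^k$ has mean $O(h^{k/2})$. H\"older's inequality gives $c(X_1,\cdots,X_k)=O(h^{2-k/2})$. Letting $h\to\infty$ settles all $k\ge6$.

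Next take $2h$ repetitions of $X$, half of them with each sign, and $h$ repetitions of $X'$ with the positive sign. The elementary symmetric functions of the first $2h$ signs are the coefficients of $(1-z^2)^h$. Hence
\[
  -h\binom h2c(X,X,X',X')+\binom h2-h=F_C(q)\le\binom{3h}2 ,
\]
and so $c(X,X,X',X')\ge0$.

Finally take $h$ repetitions of each of $X_1,\cdots,X_4$, and give all repetitions of $X_i$ the sign $s_i$. Then $F_C(q)=h^4P(s)+O(h^3)$, where
\[
  P(s)=\frac1{24}\sum_{i,j,k,l=1}^4s_is_js_ks_l\,c(X_i,X_j,X_k,X_l).
\]
Thus $P\le0$ on $\{-1,1\}^4$. The average of $P$ there is $\frac14\sum_{i<j}c(X_i,X_i,X_j,X_j)\ge0$, so $P$ vanishes on that set. Since $c(X_1,\cdots,X_4)$ is the average of $s_1s_2s_3s_4P(s)$, it is zero.
\end{proof}

\begin{proposition}\label{affine}
Let $\kappa$ be an $M$-affine measure of concordance.
\begin{enumerate}[\upshape (1)]
  \item We have $r_p\ge2/3$ for all $p\ge2$.
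  \item If $\kappa$ is not a pairwise average, then it is full.
  \item If $\kappa$ is not a pairwise average, then there is a $\lambda_0>1$ such that for each $p\ge2$ some $\lambda\in[\lambda_0,2]$ satisfies
  \[
    \lambda^j/a_j\le p^2\,\lambda^p/a_p\qquad\text{for all }j\ge2 .
  \]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w_0$ be the uniform law. By A6 and $M$-affinity, $\kappa_n(C_{w_0})=0$.

\medskip

(1) \ For $n\ge3$ consider
\[
  C_w=\tfrac13M+\tfrac23C_{w_0}\quad\text{and}\quad
  C_{w'}=\tfrac12M+\tfrac1{2n}\sum_{i=1}^n\sigma_{\{i\}}^*(M).
\]
We have $\kappa_n(C_w)=1/3$ and, by A4 and A7, $\kappa_n(C_{w'})=r_{n-1}/2$. If $|B|=j\ge2$, then $w[B]=\frac16+\frac23\,2^{-j}$ and $w'[B]=\frac12(1-\frac j{2n})$. So $w[B]\le\frac13\le w'[B]$ for $j=2$, and $w[B]\le\frac14\le w'[B]$ for $j\ge3$. For $j\le1$ the two probabilities agree. Now apply \eqref{order} and A2.

\medskip

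(2) \ Reflecting and taking marginals commute with mixing, and they turn each $M^s$ into a reflection of $M$ of the appropriate dimension. Therefore
\begin{equation}\label{fourier}
  c_A(C_w)=\mu_{|A|}\sum_sw(s)s^A .
\end{equation}

We show that $(\mu_k)$ is a moment sequence. Fix $n$, and let $k$ range over the even integers in $[2,n]$. Suppose that the numbers $x_k$ satisfy $\sum_k\binom jkx_k\ge0$ for $j=2,\cdots,n$. For small $\eta>0$,
\[
  w(s)=2^{-n}\Big(1+\eta\sum_{A\in\cE_n}x_{|A|}s^A\Big)
\]
is a symmetric probability distribution, and $w[B]\ge w_0[B]$ for all $B$. By \eqref{order}, \eqref{fourier} and A2, we get $\sum_k\binom nk\mu_kx_k\ge0$. Farkas' lemma now provides $y_j\ge0$ such that $\binom nk\mu_k=\sum_{j=2}^ny_j\binom jk$ for each $k$. The weights $\pi_j=y_j\binom j2/\binom n2$ sum to $\mu_2=1$, and
\[
  \mu_k=\sum_{j=2}^n\pi_j\prod_{i=2}^{k-1}\frac{j-i}{n-i}
  =\sum_{j=2}^n\pi_j\Big(\frac jn\Big)^{k-2}+O_k(1/n).
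\]
Pass to a weakly convergent subsequence, as in the proof of de Finetti's theorem in \cite{DF}. We obtain a probability measure $\pi$ on $[0,1]$ with $\mu_k=\int x^{k-2}\,d\pi(x)$ for all even $k\ge2$.

By Lemma \ref{degenerate}, $\pi$ is not the unit mass at $0$. So every $\mu_k$ is positive. If $\sum_A|c_A|/\mu_{|A|}\le1$, then $w(s)=2^{-n}(1+\sum_Ac_As^A/\mu_{|A|})$ is a symmetric probability distribution, and $c(C_w)=c$ by \eqref{fourier}. Thus $\kappa$ is full.

\medskip

(3) \ Let $b_j=\int(1+x)^{j-2}\,d\pi(x)$ and $\lambda_0=b_3>1$. From \eqref{ap} and the inequalities $\binom{j-2}{k-2}\le\binom jk\le\binom j2\binom{j-2}{k-2}$ we get
\[
  \tfrac12b_j\le a_j\le\binom j2b_j .
\]
By the Cauchy--Schwarz inequality, the ratios $b_{j+1}/b_j$ are nondecreasing. Hence $\lambda=b_{p+1}/b_p$ lies in $[\lambda_0,2]$, and $b_j\ge b_p\lambda^{j-p}$ for all $j\ge2$. It follows that $\lambda^j/a_j\le2\lambda^p/b_p\le p^2\lambda^p/a_p$.
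\end{proof}

\section{The cost of the extreme values}

Let $J$ be a nonempty subset of $\{2,\cdots,n\}$, the set of admitted dimensions. Define
\[
  \Phi_J^+(C)=\max_{|q|\in J}\kappa(C;q),\qquad
  \Phi_J^-(C)=-\min_{|q|\in J}\kappa(C;q),\qquad
  m_J=\sum_{p\in J}\binom np2^p .
\]
Both functions are nonnegative by A6. When $J=\{2,\cdots,n\}$, we write $\Phi^\pm$, and then $m_J=3^n-2n-1$. A semidefinite formula $f$ \emph{gives $\Phi_J^\pm$ within a factor} $K\ge1$ if
\begin{equation}\label{approx}
  \Phi_J^\pm(C)\le f(c(C))\le K\,\Phi_J^\pm(C)\qquad\text{for every $n$-copula }C .
\end{equation}
It is \emph{exact} if $K=1$. Statements containing $\pm$ are meant for each sign separately.

\begin{note}
Nothing is required of $f$ at vectors that do not come from a copula. Also, a linear substitution in the data does not change the size of a formula. By Proposition \ref{poly}, our lower bounds therefore hold when the data are the signature, or any other selection from \eqref{list}.
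\end{note}

\subsection{Consequences of previous results}

The identities of \cite{T08} lead directly to the following upper bounds.

\begin{theorem}\label{upper}
Let $\kappa$ be an $M$-affine measure of concordance.
\begin{enumerate}[\upshape (1)]
  \item There is an exact linear program of size $m_J$ for $\Phi_J^\pm$. Given the signature and the constants $r_p$, the value can be found with $O(3^n)$ arithmetic operations and comparisons.
  \item For $0\le j\le n$, a linear program of size at most $2^j3^{n-j}$ gives $\Phi^\pm$ within a factor $3^j$.
  \item If $\kappa$ is a pairwise average, there is an exact linear program of size $n(n-1)$ for $\Phi^\pm$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) \ By \eqref{expansion}, $\Phi_J^\pm$ is a maximum of $m_J$ linear forms. Solving the triangular system in Proposition \ref{poly} takes $O(\sum_A2^{|A|})=O(3^n)$ operations. Then substitute $-1,0,1$ in \eqref{expansion} one variable at a time, as in Yates's algorithm. The $j$th stage produces $3^j2^{n-j}$ coefficients with at most one addition or subtraction each, and these counts sum to $O(3^n)$.

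\medskip

(2) \ Suppose that $\pm\kappa(C;q)\ge0$ and $q_i=0$. By A4, A7 and Proposition \ref{affine}(1), one of the two ways of making $q_i$ nonzero retains at least a third of this value. So we may take $3^j$ times the maximum over those $q$ for which $q_1,\cdots,q_j$ are nonzero.

\medskip

(3) \ By \eqref{pairwise}, $\Phi^\pm(C)=\max_{i<j}|\kappa_2(X_i,X_j)|$.
\end{proof}

\subsection{A lower bound}

We first give the bound in a form that does not require $M$-affinity.

\begin{theorem}\label{general}
For each $\lambda_0\in(1,2]$ there is a constant $L$ such that the following holds with $\theta=\lambda_0^{-1/2}$. Let $\kappa$ be a full measure of concordance, let $p\in J$, and suppose that $\lambda\in[\lambda_0,2]$ and $\beta\ge1$ satisfy
\[
  \lambda^j/a_j\le\beta\,\lambda^p/a_p\qquad\text{for all }j\in J .
\]
If a semidefinite formula of size $R$ gives $\Phi_J^\pm$ within a factor $K$, then for every integer $D\ge2$,
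\[
  R\ge\binom np2^p\,\exp(-2n\theta^D)\,(\beta Kn)^{-LD^2}.
\]
\end{theorem}

\begin{proof}
We take $L\ge1$. The bound is then trivial for $D>n$, so we assume $D\le n$. For $c\in\R^{\cE_n}$ put
\[
  \ell_q(c)=a_{|q|}^{-1}\sum_{A\in\cE_n}c_Aq^A,\qquad\Phi(c)=\max_{|q|\in J}\ell_q(c).
\]
In the case of $\Phi_J^-$, replace $f(c)$ by $f(-c)$. In both cases, fullness and \eqref{approx} show that $\Phi\le f\le K\Phi$ on a neighborhood $\mathcal N$ of $0$.

\bigskip

\textbf{Step 1.} We turn the formula into a factorization.

Let $E$ be the space of those $c$ with $c_A=0$ whenever $|A|>\max J$. Suppose $c\in E$ and $c_A\ne0$, and choose $B\supseteq A$ with $|B|=\max J$. As $q$ ranges over the vectors with support $B$, the numbers $\ell_q(c)$ have average zero and are not all zero. Thus $\Phi>0$ on $E-\{0\}$, and we can choose $\eta>0$ so that $\{c\in E:\Phi(c)\le2\eta\}\subseteq\mathcal N$.

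Add the constraints $c\in E$ and $z\le\eta$ to those in \eqref{formula}. The resulting feasible set is described by matrices of size $R+1$. Let $\Omega$ be its projection to the variable $c$. Then $\Omega$ is convex and contains every $c\in E$ with $\Phi(c)<\eta/K$, in particular $0$.

Moreover, $\Phi\le\eta$ on $\Omega$. Otherwise, moving toward $0$, we would find $c\in\Omega$ with $\eta<\Phi(c)\le2\eta$. This $c$ would lie in $\mathcal N$ and satisfy $f(c)\le\eta<\Phi(c)$, which is impossible.

Apply Lemma \ref{duality} to each function $\eta-\ell_q$, and absorb the constant $u_0$ in one more diagonal entry. Choose a feasible point over each $c\in\Omega$. We obtain positive semidefinite matrices $U_q$ and $V(c)$ of size $R+2$ such that
\begin{equation}\label{factor}
  \eta-\ell_q(c)=\tr(U_qV(c))\qquad\text{whenever }|q|\in J,\ c\in E,\ \Phi(c)<\eta/K .
\end{equation}

\bigskip

\textbf{Step 2.} We choose coordinates in which the forms $\ell_q$ are nearly orthogonal.

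Let $\zeta=\sqrt{\lambda^2-1}$ and $v_q=\big(\lambda^{-|q|}\zeta^{|A|}q^A\big)_{A\in\cE_n}$. Consider $|q|$ independent trials with success probability $u=1-\lambda^{-2}\le3/4$. Then $\|v_q\|^2$ is the probability that the number of successes is even and positive, so $\|v_q\|\le1$. Let $\rho$ be the common value of $\|v_q\|$ for $|q|=p$. Require the first two trials to succeed and the third, if there is one, to make the total even. This shows that
\[
  \rho^2\ge u^2\min(u,1-u)\ge\tfrac13(1-\lambda_0^{-2})^3 .
\]
For the $m=\binom np2^p$ vectors $q$ with $|q|=p$, set $e_q=v_q/\rho$.

If $|q|=|q'|=p$, then
\[
  \ip{v_q}{v_{q'}}=\frac12\prod_{i=1}^n\frac{1+\zeta^2q_iq_i'}{\lambda^{|q_i|+|q_i'|}}
  +\frac12\prod_{i=1}^n\frac{1-\zeta^2q_iq_i'}{\lambda^{|q_i|+|q_i'|}}-\lambda^{-2p}.
\]
A factor of the first product equals $1$ if $q_i=q_i'$. Otherwise it equals $\lambda^{-1}$ or $2\lambda^{-2}-1$, and both have modulus at most $\lambda^{-1}$ because $1<\lambda\le2$. The second product is the first with $-q'$ in place of $q'$. Let $d\le2p$ be the Hamming distance from $q'$ to $\{q,-q\}$. Then
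\[
  |\ip{e_q}{e_{q'}}|\le2\rho^{-2}\lambda_0^{-d}.
\]
This is at most $\theta^d$ once $d\ge d_0$, where the integer $d_0$ depends only on $\lambda_0$. So the quantity $\Gamma$ of Proposition \ref{key} satisfies
\begin{equation}\label{gamma}
  \Gamma\le2(2n+1)^{d_0}+2(1+2\theta^D)^n\le4(2n+1)^{d_0}\exp(2n\theta^D).
\end{equation}

\bigskip

\textbf{Step 3.} We apply \eqref{factor} to a random signature.

Let $t=(\beta Kn)^{L_1}$. Since $n\ge2$, we can choose $L_1$, depending only on $\lambda_0$, so that
\[
  t\ge\max\big(18,\ \log(2\cdot3^n),\ 2\beta^2K^2/\rho^2\big)\quad\text{and}\quad
  2\cdot3^ne^{-t}\le(2t)^{-4n-2}.
\]
For $x\in\R^{\cE_n}$, define $c^x\in E$ by
\[
  c^x_A=\frac{\eta\,a_p}{t\,\rho\,\lambda^p}\,\zeta^{|A|}x_A\qquad(|A|\le\max J).
\]
For $|q|\in J$ we then have
\[
  \frac t\eta\,\ell_q(c^x)=\frac{\lambda^{|q|}/a_{|q|}}{\lambda^p/a_p}\cdot\frac{\ip{x}{v_q}}\rho .
\]
The right side equals $\ip{x}{e_q}$ when $|q|=p$. At a standard normal vector $x=g$, it is a centered normal variable with standard deviation at most $\beta/\rho$.

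Let $\cG$ be the set of $x$ such that $|\ell_q(c^x)|<\eta/K$ for all $q$ with $|q|\in J$. Then
\[
  \PP(g\notin\cG)\le2\cdot3^n\exp\Big(-\frac{t^2\rho^2}{2\beta^2K^2}\Big)
  \le2\cdot3^ne^{-t}\le(2t)^{-4D-2}.
\]
For $x\in\cG$ and $|q|=p$ we have $|\ip{x}{e_q}|\le t$, and \eqref{factor} gives
\[
  t-\ip{x}{e_q}=\tr\big(U_q\,(t/\eta)V(c^x)\big).
\]
Proposition \ref{key} now shows that $3R\ge R+2\ge m\,\Gamma^{-1}(2t)^{-(2D+2)^2}$. The theorem follows from \eqref{gamma} and the choice of $t$.
\end{proof}

Here is our main result.

\begin{theorem}\label{main}
Let $\kappa$ be an $M$-affine measure of concordance that is not a pairwise average. There are constants $L$ and $\theta\in(0,1)$, depending only on $\kappa$, with the following property. For all $n\ge2$, all nonempty $J\subseteq\{2,\cdots,n\}$, all $K\ge1$ and all integers $D\ge2$, every semidefinite formula that gives $\Phi_J^\pm$ within a factor $K$ has size at least
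\begin{equation}\label{mainbound}
  m_J\,\exp(-2n\theta^D)\,(Kn)^{-LD^2}.
\end{equation}
In particular, the least size of an exact formula lies between $m_J\,e^{-O(\log^3n)}$ and $m_J$, where the implied constant depends only on $\kappa$.
\end{theorem}

\begin{proof}
Choose $p\in J$ with $\binom np2^p\ge m_J/n$. By Proposition \ref{affine}, Theorem \ref{general} applies with $\beta=n^2$. Enlarging $L$ gives \eqref{mainbound}. For the last assertion, take $K=1$ and let $D\ge2$ be the least integer with $\theta^D\le1/n$, so that $D=O(\log n)$. The upper bound is Theorem \ref{upper}(1).
\end{proof}

\begin{example}
Take any of the four measures in Example \ref{classical}. By Example \ref{circuits}, a computation of the largest number in \eqref{list} from linear forms in the signature, using sums, nonnegative multiples and maxima, must take at least $3^ne^{-O(\log^3n)}$ maxima. For the pairwise average built from the same bivariate coefficient, fewer than $n^2$ maxima suffice.
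\end{example}

\subsection{An asymptotic result}

We can now say how much accuracy must be given up to lower the base $3$.

\begin{corollary}\label{threshold}
Let $\kappa$ be an $M$-affine measure of concordance that is not a pairwise average.
\begin{enumerate}[\upshape (1)]
  \item For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for large $n$, a semidefinite formula giving $\Phi^\pm$ within a factor $e^{\delta n}$ has size at least $(3-\varepsilon)^n$. Hence a factor $e^{o(n)}$ requires size $3^{n-o(n)}$.
  \item For every $\delta>0$ there is an $\varepsilon>0$ such that, for large $n$, a linear program of size at most $(3-\varepsilon)^n$ gives $\Phi^\pm$ within a factor $e^{\delta n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), choose first $D$ and then $\delta$ so that $2\theta^D+LD^2\delta<\log\frac3{3-\varepsilon}$, and apply \eqref{mainbound}. For (2), take $j=\min(n,\lfloor\delta n/\log3\rfloor)$ in Theorem \ref{upper}(2).
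\end{proof}

\begin{note}
Part (1) also holds for every full measure, $M$-affine or not, such that $r_n\to r\in[1,2)$. Indeed, $a_j^{1/j}\to2/r$, so Theorem \ref{general} applies with $\lambda=\lambda_0=2/r$ and $\beta=e^{o(n)}$. When $J=\{p\}$, fullness alone gives the conclusion of Theorem \ref{main}, since we may take $\lambda=2$ and $\beta=1$.
\end{note}

\begin{note}
The errors here are relative, and the proof uses copulas whose signatures are very close to $0$. No such bound holds in general for a fixed additive error. For Kendall's tau,
\[
  \kappa(C;q)=P_q-\frac{1-P_q}{2^{|q|-1}-1},
\]
where $P_q$ is the probability that two independent copies of $(q_iX_i:q_i\ne0)$ are concordant. Deleting variables cannot decrease $P_q$. So the maximum over the $O(n^k)$ vectors with $|q|\le k$ is within $1/(2^{k-1}-1)$ of $\Phi^+$.
\end{note}

\subsection{Questions}

Several points remain open.

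\begin{enumerate}
  \item Can the factor $e^{-O(\log^3n)}$ in Theorem \ref{main} be replaced by a positive constant?

  \item For Kendall's tau, what is the exact exponential growth rate of the smallest formula giving $\Phi^+$ within a factor $e^{\delta n}$? Is it the same for linear and semidefinite programs?

  \item Our bounds do not cover algorithms that branch on the data or multiply data together. Can such an algorithm find $\Phi^+$ for Kendall's tau in $O((3-\varepsilon)^n)$ operations?

  \item What is the least size of an exact formula for $\Phi^+$ when the measure of concordance is neither full nor a pairwise average?
\end{enumerate}

\end{document}
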